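# When Diagonal Blocks Are Not Sufficient: A Sharp Threshold for Low-Rank Gradients in Square Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse fine-tuning adapts a pretrained model by training a fixed subset of its weights. DiaBlo (Gurses et al., 2025) trains $N$ diagonal blocks and comes with a guarantee: if activations and output gradients are generic and of low enough rank, a stationary point for the blocks is stationary for the whole layer. However, training itself selects these matrices, and they need not stay generic. In this work, we determine how far that hypothesis can be weakened. For an $m\times m$ layer, we ask only that activations and output gradients lie in two generic subspaces of dimension $r$, and that the weight gradient has rank at most $t\le r$. For even $t$ and $N\ge12$ blocks of size $d=m/N$, we prove that the guarantee holds if and only if
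$$md-N(d-t/2)_+^2\ \ge\ t(2r-t).$$
The same inequality suffices for every mask with $d$ trainable entries in each row and column. In this range, diagonal blocks are therefore a worst case among such masks. The subtracted term can be avoided: for $r\le m/2$, a cyclic band needs only $md\ge t(2r-t)$. At $r=m/2$ and $t=2$, a band with $2m$ parameters has the guarantee, while DiaBlo with $m^2/12$ parameters does not.

## 1 Introduction

Parameter-Efficient Fine-Tuning (PEFT) lowers the cost of adapting a large model by restricting the weight update. LoRA (Hu et al., 2021) restricts its rank, and sparse methods restrict its support to a mask. Either restriction can stop training at a point where full fine-tuning (FT) would still make progress.

Gurses et al. (2025) rule this out for DiaBlo under a low-rank hypothesis. Consider an $m\times m$ layer with $N$ blocks of size $d$, whose activations and output gradients are generic of rank $r$. Their Theorem 2 says that if $N\ge\lceil r/d\rceil^2$, a gradient that vanishes on the blocks vanishes everywhere.

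Genericity is required here at the point that training produces, and that point depends on the mask. The hypothesis cannot simply be dropped, because a rank-one gradient can sit entirely on a frozen entry. We study the range in between. Two generic subspaces of dimension $r$ are fixed in advance, and training may produce *any* gradient of rank at most $t$ supported by them. The case $r=t$ is the original setting, and the case $r=m$ assumes no genericity.

We obtain the following results.

- **A Guarantee for Every Regular Mask.** In a square layer, any mask with $d\le m/4$ entries per row and column has the guarantee when $md-\frac md(d-t/2)_+^2\ge t(2r-t)$ (Theorem 1).
- **A Matching Lower Bound for DiaBlo.** For even $t$ and $N\ge12$, diagonal blocks lose the guarantee as soon as this inequality fails. They then miss a nonzero gradient for an open set of real subspaces (Theorem 2).
- **An Unbounded Improvement.** For $r\le m/2$, a cyclic band has the guarantee at the dimension count $md\ge t(2r-t)$ (Theorem 3). The saving over DiaBlo can grow linearly with the width.
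- **Rectangular Layers.** Under explicit bounds on row and column weights, the dimension count also suffices for rectangular and irregular masks (Theorem 4).

## 2 Background and Related Works

Low-rank weight gradients are exploited by optimizers such as GaLore (Zhao et al., 2024). The closest work to ours is Gurses et al. (2025), whose proof specializes to coordinate vectors and tiles a rectangle with the blocks. It covers one mask and the case $t=r$, and gives no lower bound. Guan et al. (2026) criticize block-diagonal updates for their lack of graph expansion. Our obstruction is algebraic, and our better mask is also a poor expander.

Without a rank constraint, our question asks which masks span the generic tensor matroid. This matroid is dual to the bipartite rigidity matroid of Kalai et al. (2016), as shown by Brakensiek et al. (2024), who describe it when one dimension is at most three. Garamvölgyi et al. (2025) give connectivity conditions for bipartite rigidity. Bernstein et al. (2020) settle the diagonal pattern and, like Dressler and Krone (2020), study cyclic bands in matrix completion. For the symmetric analogue, Haslegrave et al. (2026) treat patterns of maximum degree two.

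With a rank constraint, the question is one of uniqueness in inductive matrix completion, which is usually studied under random sampling (Xu et al., 2013; Yang and Ma, 2026). The count $t(2r-t)$ is known to suffice for unstructured Gaussian measurements (Eldar et al., 2012). We know of no earlier exact threshold for block patterns under a rank constraint, or for the worst regular pattern.

Our proofs borrow several ideas. Counting dimensions according to the rank of a map follows Schofield (1992), and the quadratic inequality behind Theorem 4 was suggested by Reineke (2022). Exposing vectors one at a time comes from Lovász et al. (1989). Theorem 1 is an algebraic counterpart of the extremality of disjoint complete bipartite graphs for counting homomorphisms (Kahn, 2001; Galvin and Tetali, 2004). The lengths used for Theorem 3 are modeled on the juggling patterns of Knutson et al. (2013).

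## 3 Methodology

### 3.1 Finetuning a Fixed Mask

**Setting.** Consider a layer $Y=XW$ with $W=W_0+D\in\mathbb R^{m_1\times m_2}$. The update $D$ is supported on a mask $\Omega\subseteq[m_1]\times[m_2]$. The full gradient is $g_W=X^\top g_Y$, and masked training is stationary when $g_W$ vanishes on $\Omega$.

Let $P\in\mathbb R^{r_1\times m_1}$ and $Q\in\mathbb R^{r_2\times m_2}$ have full row rank, with columns $p_j$ and $q_l$. Suppose the rows of $X$ lie in the row space of $P$, and the rows of $g_Y$ lie in that of $Q$. Then $g_W=P^\top MQ$ for a matrix $M$ of the same rank as $g_W$. We call $M\ne0$ an *invisible direction* if
$$p_j^\top Mq_l=0\qquad\text{for all }(j,l)\in\Omega. \tag{1}$$

A property holds for a *generic* pair $(P,Q)$ if it holds outside a proper algebraic subset. Except in Theorem 4 and Lemma 1, we take $m_1=m_2=m$ and $r_1=r_2=r$, with $1\le t\le r\le m$.

**Definition.** A mask is *$(r,t)$-sufficient* if a generic real pair $(P,Q)$ has no real invisible direction of rank at most $t$.

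For such a mask and pair, masked stationarity implies $g_W=0$ whenever $\operatorname{rank}g_W\le t$. This holds for any differentiable loss, and no further genericity of $X$ or $g_Y$ is needed. The proof of Gurses et al. uses genericity only for the factors $P$ and $Q$. In the square case, their theorem thus says that DiaBlo is $(r,r)$-sufficient when $N\ge\lceil r/d\rceil^2$.

**What Failure Means.** An invisible direction gives a convex problem on which masked training gains nothing. Write $M=UV^\top$ with $s=\operatorname{rank}M$ columns in each factor. Set $X=U^\top P$, $B=Q^\top V$ and $W_0=0$, and consider
$$\min_W\ \tfrac12\|XWB-I_s\|_F^2. \tag{2}$$
The gradient at zero is $-P^\top MQ$, which vanishes on $\Omega$. Hence $D=0$ is a global minimizer among masked updates, with loss $s/2$. Yet $W=X^\dagger B^\dagger$ has rank $s$ and loss zero, so both full FT and rank-$s$ LoRA can represent an exact solution.

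**Masks.** A mask is *$d$-regular* if every row and column contains $d$ of its entries. The DiaBlo mask with $N=m/d$ blocks is one example. Another is the *cyclic band*
$$\{(j,l): (j-l)\bmod m\in\{0,\dots,d-1\}\}.$$
Each has $md$ parameters. With $x_+=\max(x,0)$, define
$$\kappa(t)=md-\frac md\Big(d-\frac t2\Big)_+^2 .$$

### 3.2 Theoretical Analysis

**Every Regular Mask Has a Guarantee.** The $r\times r$ matrices of rank at most $t$ form a variety of dimension $t(2r-t)$. The first theorem compares this dimension with $\kappa(t)$.

**Theorem 1.** *Suppose $d\le m/4$ and $\kappa(t)\ge t(2r-t)$. Then every $d$-regular mask is $(r,t)$-sufficient. Moreover, a generic complex pair has no complex invisible direction of rank at most $t$.*

The proof is in Appendix A.2. It does not require $d$ to divide $m$.

**Diagonal Blocks Are a Worst Case.** Our main result is that DiaBlo meets this bound exactly.

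**Theorem 2.** *Suppose $m=Nd$ with $N\ge12$, $t$ is even, and $\kappa(t)<t(2r-t)$. Then the DiaBlo mask has a real invisible direction of rank at most $t$ for every $(P,Q)$ in a nonempty open set of real pairs.*

The proof is in Appendix A.3. An open set cannot lie in a proper algebraic subset, so the two theorems combine as follows.

**Corollary 1.** *For $m=Nd$, $N\ge12$ and even $t$, the following are equivalent:*

1. *The DiaBlo mask is $(r,t)$-sufficient.*
2. *Every $d$-regular mask is $(r,t)$-sufficient.*
3. *$md-N(d-t/2)_+^2\ge t(2r-t)$.*

The subtracted term has a concrete source. The entries of a rank-$t$ gradient are inner products of row vectors and column vectors in $\mathbb R^t$. Within a block, suppose $t/2$ rows and $t/2$ columns vanish, and each of these two groups of vectors is independent. The groups then span orthogonal complements, which forces the other $(d-t/2)^2$ entries of the block to vanish too. The work in Theorem 2 is to make this happen in all blocks at once, stably under perturbation of $(P,Q)$.

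**A Band Avoids the Loss.** The same budget can be placed better.

**Theorem 3.** *Suppose $r\le m/2$ and $md\ge t(2r-t)$. Then the cyclic band of width $d$ is $(r,t)$-sufficient. Moreover, a generic complex pair has no complex invisible direction of rank at most $t$.*

The proof is in Appendix A.4. Over $\mathbb C$ this count is optimal for all masks, since fewer than $t(2r-t)$ homogeneous linear equations always have a nonzero solution of rank at most $t$. Over $\mathbb R$ it is optimal within a factor of two. Indeed, matrices supported on $t$ fixed rows form a linear space of dimension $tr$, so at least $tr$ entries are needed.

**Rectangular and Irregular Masks.** The last theorem allows unequal dimensions, and is also an ingredient of Theorem 2.

**Theorem 4.** *Let $1\le t_i\le r_i$ for $i=1,2$, let $0<\theta<1$, and put $K=r_1r_2-(r_1-t_1)(r_2-t_2)$. Suppose the entries of $\Omega$ carry weights in $[0,1]$ with total $K$, column sums at most $\theta t_1$, and row sums at most $(1-\theta)t_2$. Then a generic pair has no invisible direction of rank at most $\min(t_1,t_2)$.*

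The proof is in Appendix A.5. For a mask with equal row counts and equal column counts, constant weights give two consequences:

- If $r_1/m_1+r_2/m_2\le1$, then $|\Omega|\ge r_1r_2$ excludes all invisible directions. This count is necessary. In this range it removes the ceilings from Theorem 2 of Gurses et al.
- If $t\le\min(r_1,r_2)$ and $(r_1+r_2-t)(1/m_1+1/m_2)\le1$, then $|\Omega|\ge t(r_1+r_2-t)$ excludes those of rank at most $t$.

## 4 Examples

This section evaluates the thresholds. All numbers come from the theorems, and no models were trained.

**Comparison with the Band.** Put $\beta=(2r-t)/m$. For $r\le m/2$, the band is sufficient when $d\ge\beta t$. For even $t$ and $N\ge12$, Corollary 1 says that DiaBlo is sufficient exactly when $\beta<1$ and
$$d\ \ge\ \begin{cases}\beta t,&\beta\le\frac12,\\[3pt] \dfrac{t}{4(1-\beta)},&\frac12<\beta<1.\end{cases}$$
The two thresholds agree up to $\beta=1/2$ and then differ by the factor $1/(4\beta(1-\beta))$. Table 1 shows the effect at a common layer width.

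*Table 1: Entries per row that give $(r,16)$-sufficiency for $m=4096$. For DiaBlo we list the smallest sufficient block size dividing $m$.*

| $r$ | 512 | 1024 | 1536 | 1920 | 2048 |
|---|---|---|---|---|---|
| Cyclic band | 4 | 8 | 12 | 15 | 16 |
| DiaBlo | 4 | 8 | 16 | 64 | none with $N\ge12$ |

**An Unbounded Separation.** Let $12$ divide $m$, and take $r=m/2$ and $t=2$. The band with $d=2$ is sufficient and has $2m$ parameters. For DiaBlo, $\kappa(2)=2m-N$ is less than $t(2r-t)=2m-4$ for every $N\ge12$. It therefore fails even with $m^2/12$ parameters.

**The Original Setting.** Take $t=r$, $m=4096$ and $N=32$. The condition of Gurses et al. covers $r\le640$ for diagonal blocks. Theorem 1 covers $r\le724$ for every $128$-regular mask. No mask of this size covers $r=725$, because $725^2>4096\cdot128$.

## 5 Conclusion

For square layers with equal subspace dimensions, even gradient rank bound and at least twelve blocks, we found exactly how far the genericity hypothesis of DiaBlo can be relaxed to containment in generic subspaces. Whenever DiaBlo has the resulting guarantee, so does every regular mask with the same budget. A cyclic band can have it at a far smaller budget.

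These results concern exact stationarity, and do not address conditioning or downstream accuracy. Theorem 2 gives failure with positive probability for Gaussian $(P,Q)$, but we do not estimate that probability. Exact block thresholds for odd $t$, for $N<12$ and for general rectangular layers are not settled here.

## References

- D. I. Bernstein, G. Blekherman, R. Sinn. Typical and generic ranks in matrix completion. *Linear Algebra Appl.*, 2020.
- J. Brakensiek, M. Dhar, J. Gao, S. Gopi, M. Larson. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778, 2024.
- M. Dressler, R. Krone. Multiple typical ranks in matrix completion. arXiv:2010.09777, 2020.
- Y. C. Eldar, D. Needell, Y. Plan. Uniqueness conditions for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.*, 2012.
- D. Galvin, P. Tetali. On weighted graph homomorphisms. *DIMACS Series* 63, 2004.
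- D. Garamvölgyi, B. Jackson, T. Jordán, S. Villányi. Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298, 2025.
- X. Guan et al. Breaking information islands in sparse tuning via small-world connectivity. arXiv:2610.41665, 2026.
- S. Gurses et al. DiaBlo: Diagonal blocks are sufficient for finetuning. arXiv:2506.03230, 2025.
- J. Haslegrave, P. Michaeli, A. Nixon. Rigidity of complements of bounded-degree graphs. arXiv:2609.05058, 2026.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
- J. Kahn. An entropy approach to the hard-core model on bipartite graphs. *Combin. Probab. Comput.*, 2001.
- G. Kalai, E. Nevo, I. Novik. Bipartite rigidity. *Trans. Amer. Math. Soc.*, 2016.
- A. Knutson, T. Lam, D. Speyer. Positroid varieties: juggling and geometry. *Compos. Math.*, 2013.
- L. Lovász, M. Saks, A. Schrijver. Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.*, 1989.
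- M. Reineke. Dimension expanders via quiver representations. arXiv:2202.07334, 2022.
- A. Schofield. General representations of quivers. *Proc. London Math. Soc.*, 1992.
- M. Xu, R. Jin, Z.-H. Zhou. Speedup matrix completion with side information: Application to multi-label learning. *NeurIPS*, 2013.
- Y. Yang, C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.
- J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

## A Appendix: Proofs

### A.1 An Auxiliary Lemma

The complex pairs with an invisible direction of rank at most $t$ form a Zariski closed set, because $M$ ranges over a projective variety. For Theorems 1, 3 and 4, it is therefore enough to show that this set misses a pair whose entries are algebraically independent over $\mathbb Q$. Write $\Omega_l=\{j:(j,l)\in\Omega\}$.

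**Lemma 1.** *Suppose the entries of $(P,Q)$ are algebraically independent over $\mathbb Q$, and there is a complex invisible direction of rank $s$. Then there are vectors $y_1,\dots,y_{m_1}\in\mathbb C^s$ and an integer $C\ge0$ with the following properties, where*
$$a_l=\dim\operatorname{span}\{y_j:j\in\Omega_l\},\qquad A=\sum_l a_l.$$

*(i) $C\le s(r_1-s)$ and $C+A<s(r_1+r_2-s)$.*

*(ii) For every ordering of the rows, $C=\sum_j c_j$ with $c_j\ge0$. If $y_j$ lies in a subspace of dimension at most $b$ spanned by earlier $y_i$'s, then $c_j\ge s-b$.*

*(iii) If weights $w_{jl}\in[0,1]$ on $\Omega$ have row sums at most $R$ and column sums $n_l$, then*
$$RC\ge\sum_l(s-a_l)(n_l-a_l)_+ .$$

*Proof.* Let $h(\cdot)$ be the transcendence degree over $\mathbb Q$ of the field generated by the listed entries. Put $h(S\mid T)=h(S,T)-h(T)$.

Multiply the invisible direction $M$ by a scalar transcendental over $\mathbb Q(P,Q,M)$. After this rescaling, $h(P,Q,M)>r_1m_1+r_2m_2$. Factor $M=UV^\top$, where $U$ and $V$ have $s$ independent columns and some $s$ rows of $U$ form the identity. Then $h(U)\le s(r_1-s)$ and $h(V)\le sr_2$. Define
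$$y_j=U^\top p_j,\qquad C=r_1m_1-h(P\mid U).$$

(i) Since $r_1m_1=h(P)\le h(U)+h(P\mid U)$, we have $C\le h(U)\le s(r_1-s)$.

By (1), $(Vy_j)^\top q_l=0$ for $j\in\Omega_l$. As $V$ is injective, these linear equations on $q_l$ have rank $a_l$. Hence $h(q_l\mid U,V,P)\le r_2-a_l$, and
$$r_1m_1+r_2m_2<h(U,P,V,Q)\le s(r_1-s)+(r_1m_1-C)+sr_2+(r_2m_2-A).$$
This is the second inequality.

(ii) Put $c_j=r_1-h(p_j\mid U,\text{ earlier }p_i)$. These numbers are nonnegative and sum to $C$. The map $U^\top$ is onto $\mathbb C^s$. Under the stated hypothesis, $p_j$ therefore lies in a subspace of codimension at least $s-b$, defined over the field generated by $U$ and the earlier $p_i$. Thus $c_j\ge s-b$.

(iii) Fix an ordering and scan $\Omega_l$ in that order. Exactly $a_l$ indices enlarge the span, and they have total weight at most $a_l$. Every other index has $c_j\ge s-a_l$ by (ii). Hence $\sum_j w_{jl}c_j\ge(s-a_l)(n_l-a_l)_+$. Summing over $l$ proves the claim. ∎

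### A.2 Proof of Theorem 1

Put $N=m/d\ge4$, which need not be an integer here. Then
$$\kappa(s)=ms-Ns^2/4\quad(s\le2d),\qquad \kappa(s)=md\quad(s\ge2d).$$

We first check that
$$\kappa(s)\ge s(2r-s)\qquad\text{for all }1\le s\le t. \tag{3}$$
For $2d\le s\le t$, this holds because $\kappa$ is constant and $s(2r-s)$ increases on $[0,r]$. In particular, (3) holds at $s_*=\min(t,2d)$. For $s\le s_*$,
$$\frac{\kappa(s)-s(2r-s)}s=m-2r-s\Big(\frac N4-1\Big).$$
This is nonincreasing in $s$ and nonnegative at $s_*$, which proves (3).

Now suppose an algebraically independent pair has an invisible direction of rank $s\le t$. Apply Lemma 1(iii) with unit weights. Since $a_l\le\min(s,d)$,
$$C+A\ \ge\ \frac1d\sum_l\big[(s-a_l)(d-a_l)+da_l\big]=\frac1d\sum_l\big[sd-a_l(s-a_l)\big].$$
We always have $a_l(s-a_l)\le s^2/4$. When $s\ge2d$, we also have $a_l(s-a_l)\le d(s-d)$. Hence $C+A\ge\kappa(s)\ge s(2r-s)$, contradicting Lemma 1(i). ∎

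### A.3 Proof of Theorem 2

We need two independence statements. The first uses Theorem 4, whose proof in A.5 depends only on Lemma 1.

**Lemma 2.** *Let $k,t\ge2$, and let $\Gamma$ be a set of at most $kt$ index pairs $(j,l)$. Suppose each $j$ occurs at most $t/2$ times and each $l$ at most $k/2$ times. For generic $u_j\in\mathbb R^k$ and $z_l\in\mathbb R^t$, the matrices $u_jz_l^\top$ with $(j,l)\in\Gamma$ are linearly independent.*

*Proof.* Add pairs with fresh indices until $|\Gamma|=kt$. Apply Theorem 4 with $r_1=t_1=k$, $r_2=t_2=t$, $\theta=1/2$ and unit weights. No nonzero matrix is orthogonal to all the $u_jz_l^\top$. These $kt$ matrices therefore form a basis of $\mathbb R^{k\times t}$. ∎

Let $t=2a$. A *split frame* consists of independent vectors $y_1,\dots,y_a\in\mathbb R^t$ and a basis $z_1,\dots,z_a$ of their orthogonal complement. Split frames are parametrized by $g\in GL_t(\mathbb R)$: take the first $a$ columns of $g$ and the last $a$ columns of $g^{-\top}$.

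**Lemma 3.** *There are five split frames, and a possibly empty rectangle in $[a]\times[a]$ for each, such that the matrices $y_jz_l^\top$ indexed by the rectangles are $t^2-1$ linearly independent matrices.*

*Proof.* Write $\mathbb R^t=\mathbb R^a\oplus\mathbb R^a$. Any $T\in\mathbb R^{a\times a}$ gives a split frame $y_j=(e_j,Te_j)$, $z_l=(-T^\top e_l,e_l)$. For a $t\times t$ matrix $H$ with blocks $H_{11},H_{12},H_{21},H_{22}$,
$$z_l^\top Hy_j=e_l^\top\big(H_{21}+H_{22}T-TH_{11}-TH_{12}T\big)e_j.$$
Impose $z_l^\top Hy_j=0$ on the following frames and rectangles in turn.

1. Take $T=0$ and all $(j,l)$. This gives $H_{21}=0$.
2. Take $y_j=(0,e_j)$, $z_l=(e_l,0)$ and all $(j,l)$. This gives $H_{12}=0$.
3. Take $T=I$ and all $(j,l)$. This gives $H_{11}=H_{22}=:Z$.
4. Take a shift $T=S$ with $Se_j=e_{j+1}$ for $j<a$, and the pairs with $j<a$. This gives $Ze_{j+1}=SZe_j$ for $j<a$.
5. Take $T=e_1e_1^\top$, and the pairs with $j=1$ and $l\ge2$. This gives $Ze_1\in\mathbb Re_1$.

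By steps 4 and 5, $Z$ is scalar, and so is $H$. The equations thus have rank at least $t^2-1$. Their number is $3a^2+a(a-1)+(a-1)=t^2-1$, so they are independent. ∎

*Proof of Theorem 2.*

**Case 1: $t\le2d$.** Put $a=t/2$ and $k=r-t$. Since $\kappa(t)$ is an integer, the hypothesis reads
$$N(2ad-a^2)\le2tk+t^2-1. \tag{4}$$
Dividing by $4a$ and using $N\ge12$ gives
$$k>\frac N2(d-a)+\frac{N-4}4\,a\ \ge\ 2d. \tag{5}$$

*Step 1: A reduced system.* In each block, call the first $a$ rows and the first $a$ columns *active*. Let $\Omega'$ consist of the mask entries in an active row or an active column. Then $|\Omega'|=N(2ad-a^2)$.

Write $p_j=(y_j,u_j)$ and $q_l=(z_l,v_l)$ in $\mathbb R^t\oplus\mathbb R^k$. For $H\in\mathbb R^{t\times t}$ and $E,F\in\mathbb R^{k\times t}$ near zero, the matrix
$$M=\begin{pmatrix}I\\E\end{pmatrix}\begin{pmatrix}I+H&F^\top\end{pmatrix}$$
has rank $t$. It satisfies $p_j^\top Mq_l=\tilde y_j^\top\tilde z_l$, where
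$$\tilde y_j=y_j+E^\top u_j,\qquad \tilde z_l=(I+H)z_l+F^\top v_l.$$
Consider the equations
$$\tilde y_j^\top\tilde z_l=0\qquad\text{for }(j,l)\in\Omega'. \tag{6}$$

Suppose (6) holds, and in each block the active $\tilde y_j$ are independent, as are the active $\tilde z_l$. Within a block, these two families then span orthogonal complements $L$ and $L^\perp$. By (6), every $\tilde y_j$ of the block lies in $L$ and every $\tilde z_l$ lies in $L^\perp$. So the whole block vanishes, and $M$ is invisible.

*Step 2: A base point.* In each block, let the active $y_j$ and $z_l$ form a split frame, and set the other $y_j$ and $z_l$ to zero. For any $u_j$ and $v_l$, the point $(H,E,F)=0$ solves (6). At this point, the gradient of equation $(j,l)$ with respect to $(H,E,F)$ is
$$\big(y_jz_l^\top,\ u_jz_l^\top,\ v_ly_j^\top\big). \tag{7}$$

It suffices to choose the frames and the vectors $u_j,v_l$ so that the gradients (7) are independent. The implicit function theorem then solves (6) near zero for every nearby real pair $(P,Q)$. The active vectors remain independent, so Step 1 gives an invisible direction of rank $t$.

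*Step 3: Separating the three components.* For active indices, replace $u_j$ by $\tau^{\xi_j}u_j$ and $v_l$ by $\tau^{\zeta_l}v_l$. If $j$ and $l$ are both active, the three components of (7) have exponents $0$, $\xi_j$ and $\zeta_l$. Assign the entry type 0, 1 or 2 according to which exponent is largest. Our choices below always make the largest one unique.

If only $l$ is active, just the middle component of (7) can be nonzero, and we assign type 1. If only $j$ is active, we assign type 2. After normalization, as $\tau\to\infty$, each gradient tends to the component of its type.

Choose the exponents as follows.

- In blocks 1 to 5, use the rectangles of Lemma 3. Put $\xi_j=-1$ on the rows of the rectangle and $\xi_j=2$ on the other active rows. Put $\zeta_l=-1$ on its columns and $\zeta_l=1$ on the other active columns. The entries of type 0 are exactly those of the rectangles.
- In any other block, we can give type 1 to any prescribed number $n\le a^2$ of the doubly active entries, and type 2 to the rest. Write $n=ba+w$ with $0\le w<a$. Put $\xi_j=4$ on $b$ rows, $\xi_j=2$ on one further row if $b<a$, and $\xi_j=-1$ on the others. Put $\zeta_l=1$ on $w$ columns and $\zeta_l=3$ on the others.

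Entries with exactly one active index contribute equally to types 1 and 2. Blocks 1 to 5 contain $5a^2-(t^2-1)=a^2+1$ further entries of these types. The other blocks contain at least $7a^2$ entries that we may divide freely. We can therefore make the totals of types 1 and 2 differ by at most one. By (4), their sum is at most $2tk$, so each is at most $tk$.

*Step 4: Independence.* The type 0 matrices are independent for some choice of frames, by Lemma 3.

The type 1 matrices are $u_jz_l^\top$ with $l$ active. Each $j$ occurs at most $a=t/2$ times. Each $l$ occurs at most $d\le k/2$ times, by (5). Lemma 2 makes these matrices independent for generic $u_j$ and $z_l$, and generic active $z_l$ can be completed to split frames. The same argument applies to the type 2 matrices $v_ly_j^\top$.

Each of these three conditions is thus implied by the nonvanishing of a nonzero rational function of the frame parameters $g_1,\dots,g_N$ and the vectors $u_j,v_l$. All three therefore hold at some common real point. The types occupy different direct summands, so the limiting gradients are independent. Hence the gradients (7) are independent for large $\tau$, which completes Case 1.

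**Case 2: $t>2d$.** Now the hypothesis is $md<t(2r-t)$. If also $md<2d(2r-2d)$, apply Case 1 with $2d$ in place of $t$.

Otherwise, let $s$ be the least positive integer with $s(2r-s)>md$. Then $2d<s\le t$. The cone of complex matrices of rank at most $s$ has dimension greater than $md$, so every complex pair has an invisible direction in it. By Theorem 1 applied with $s-1$, for a generic pair this direction has rank exactly $s$.

Let $\mathcal Z$ be the variety of complex pairs for which $\operatorname{diag}(I_s,0)$ is invisible. Every rank-$s$ matrix is equivalent to this one under changes of basis. Hence the map
$$\Phi:GL_r\times GL_r\times\mathcal Z\to\mathbb C^{r\times m}\times\mathbb C^{r\times m},\qquad (g,g',P,Q)\mapsto(gP,g'Q)$$
has dense image.

Up to free coordinates, $\mathcal Z$ is a product of $N$ copies of
$$\mathcal W=\{(Y,Z)\in\mathbb C^{s\times d}\times\mathbb C^{s\times d}:Y^\top Z=0\}.$$
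Every component of $\mathcal W$ has codimension at most $d^2$. The part where $\operatorname{rank}Y=b<d$ has codimension $(s-b)(d-b)+bd>d^2$, because $s-b>d$. So the part where $\operatorname{rank}Y=d$ is dense in $\mathcal W$. That part is a vector bundle, defined over $\mathbb R$, over the matrices $Y$ of full rank.

The domain of $\Phi$ is therefore irreducible, and its real points are Zariski dense. By generic smoothness, the differential of $\Phi$ is onto at some smooth real point. The image of the real points then contains an open set, and each pair in it has a real invisible direction of rank $s\le t$. ∎

### A.4 Proof of Theorem 3

Suppose an algebraically independent pair has an invisible direction of rank $s\le t$, and apply Lemma 1. All indices are taken modulo $m$. Let $\ell_j$ be the least $\ell\in\{0,\dots,d-1\}$ such that
$$y_j\in\operatorname{span}(y_{j-1},\dots,y_{j-\ell}),$$
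and put $\ell_j=d$ if there is none.

When $\Omega_l=\{l,\dots,l+d-1\}$ is scanned from $l$, the index $j$ enlarges the span exactly when $(j-l)\bmod m<\ell_j$. This happens for $\ell_j$ values of $l$. Hence $A=\sum_j\ell_j$.

Next consider the $m$ cyclic shifts of the natural ordering. If $\ell_j<d$, then $j-1,\dots,j-\ell_j$ all precede $j$ in $m-\ell_j$ of these orderings. In each of them, $c_j\ge(s-\ell_j)_+$ by Lemma 1(ii). Averaging over the orderings gives
$$C+A\ \ge\ \sum_{j:\,\ell_j=d}d\ +\sum_{j:\,\ell_j<d}\Big[\ell_j+\Big(1-\frac{\ell_j}m\Big)(s-\ell_j)_+\Big].$$
A bracket is at least $s$ if $\ell_j\ge s$. Otherwise it equals $s-\ell_j(s-\ell_j)/m$. In both cases it is at least $s-s^2/(4m)$. Therefore
$$C+A\ \ge\ \min\big(md,\ ms-s^2/4\big)\ \ge\ s(2r-s),$$
where we used $md\ge t(2r-t)$ and $m\ge2r$. This contradicts Lemma 1(i). ∎

### A.5 Proof of Theorem 4

Put $\eta=1-\theta$. Suppose an algebraically independent pair has an invisible direction of rank $s\le\min(t_1,t_2)$. Transposing the problem exchanges $(r_1,t_1,\theta)$ with $(r_2,t_2,\eta)$ and preserves the hypotheses. We may thus assume $\theta(t_1-s)\le\eta(t_2-s)$. Define
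$$\lambda=s\Big(1-\frac{\theta s}{t_1}\Big),\qquad \mu=\eta s+\theta(t_1-s).$$
Then $\lambda>0$, $\ \mu-\lambda=\theta(t_1-s)^2/t_1\ge0$, and $\mu\le\eta t_2$.

We claim that
$$(s-a)(n-a)_+\ \ge\ \lambda n-\mu a\qquad(0\le a\le s,\ \ 0\le n\le\theta t_1). \tag{8}$$
For $n\le a$, the right side is nonpositive. For $a\le n\le\theta t_1$, the difference of the two sides is affine in $n$. It is nonnegative at $n=a$ and equals $(a-\theta s)^2$ at $n=\theta t_1$. This proves (8).

Lemma 1(iii) and (8) give $\lambda K\le\eta t_2C+\mu A$. By Lemma 1(i),
$$\eta t_2C+\mu A=(\eta t_2-\mu)C+\mu(C+A)<s\big[\eta t_2(r_1-s)+\mu r_2\big].$$
Dividing by $s$, we obtain $f(s)<0$ for the affine function
$$f(x)=\Big(1-\frac{\theta x}{t_1}\Big)K-\eta t_2(r_1-x)-\big(\eta x+\theta(t_1-x)\big)r_2 .$$
Since $K=t_2r_1+t_1r_2-t_1t_2$, we have
$$f(t_1)=0,\qquad f(0)=\theta t_2(r_1-t_1)+\eta t_1(r_2-t_2)\ge0.$$
So $f\ge0$ on $[0,t_1]$, which contradicts $f(s)<0$. ∎
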